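# LOOK-AHEAD IN THE CHOICE OF REGULARIZATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

### Abstract

Maximum likelihood chooses a Tikhonov regularization parameter by predicting each datum from its past. Cross-validation predicts it from its past and its future. For smooth data the first method is suboptimal and the second optimal, and we ask how many future data are needed. The setting is periodic deconvolution from $N$ samples, with a power-law kernel spectrum, independent Gaussian errors, and a strongly regular data function which is not a trigonometric polynomial. Let $\nu$ be the order of the kernel plus the order of regularization. If $\nu$ is an integer, the signal error has optimal order if and only if the look-ahead is at least of order $N^{4\nu/(4\nu+1)}\log N$. We find the sharp constant above which the error is asymptotically minimal. For $\nu\ge2$ it depends on the parity of $\nu$ and on the data function, and below it the method can oversmooth. If $\nu$ is not an integer, a fixed fraction of the record is sufficient for optimal order and, apart from one scale which we leave open, necessary.

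### 1. Introduction

Maximum likelihood and cross-validation are standard ways of choosing a regularization parameter when the noise level is unknown. Davies and Anderssen [3] compare them on a periodic deconvolution problem. For sufficiently regular data they find that cross-validation asymptotically minimizes the signal error, while maximum likelihood loses a power of the sample size. They close by observing that maximum likelihood minimizes something else, namely the error in regressing each datum on its past.

Cross-validation regresses each datum on its past and its future, within the same stochastic model. The gap between the two methods is therefore due to the future, and it is natural to ask how much of the future is needed. In this paper we let the regression use $h$ future data, and determine how the chosen parameter depends on $h$. The same question arises when a recursive smoother with limited delay is used to tune its own parameter.

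#### 1.1 Earlier work

The two extreme cases are well understood. The optimality of cross-validation is studied in [2, 9, 10], and the suboptimality of the likelihood method of [1] in [3, 15].

Several authors have related the two methods. Kou and Efron [7] embed likelihood and unbiased risk estimation in a family obtained by power transformations. Fong and Holmes [4] write the marginal likelihood as a sum of cross-validation scores over hold-out sets of every size. Serra and Krivobokova [14] make the likelihood method adaptive by estimating the order of regularization as well. Hart and Yi [6] validate with one-sided predictions and rescale the resulting bandwidth by a known constant, which is possible because their one-sided and two-sided smoothers have biases of the same order. We know of no study of the parameter chosen with a finite, non-zero look-ahead.

Our predictor is not new. Prediction from the past and finitely many future values is a problem of Nakazi [12], and is closely related to fixed-lag smoothing [11]. The connection between smoothers of this kind and Butterworth filters is described in [5]. The boundary bias which drives our results is of the type found for splines by Rice and Rosenblatt [13].

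#### 1.2 Scope of the results

In fixed-lag smoothing it is usual to regard a lag of a few bandwidths as adequate. For parameter choice, under the assumptions of §2, this is not so. When $\nu$ is an integer, about $\log N$ bandwidths are required. At that scale the chosen parameter is given explicitly, and for $\nu\ge2$ a longer look-ahead can give a worse result (§3). When $\nu$ is not an integer the behaviour is quite different (§4).

The order of regularization is fixed throughout. All theorems concern the minimizer of the observed criterion, rather than that of its expectation. Complete proofs are given in an appendix.

### 2. The model problem

Let $f$, $g$ and $k$ be real functions of period 1, related by

$$(Kf)(x)\equiv\int_0^1k(x-y)f(y)\,dy=g(x).\tag{2.1}$$

We observe $y_n=g(n/N)+\varepsilon_n$ for $0\le n<N$, where $N$ is even and the $\varepsilon_n$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$. Put $\omega_q=2\pi q$ and $\zeta_q=\omega_q/N$. Write $\hat k_q,\hat g_q$ for Fourier coefficients, and

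$$\hat y_{N,q}=\frac1N\sum_n y_ne^{-in\zeta_q},\qquad -N/2<q\le N/2,$$

with $\hat g_{N,q}$ and $\hat\varepsilon_{N,q}$ defined likewise. Sums involving discrete transforms run over these $N$ values of $q$. Let

$$M_r=\sum_{q\in\mathbf Z}|\omega_q|^r|\hat g_q|^2 .$$

Fix an order of regularization $p\ge0$. We assume the following throughout.

AXIOM A: *For some $m\ge1$, $|\hat k_q|=|\omega_q|^{-m}$ whenever $q\ne0$. We put $\nu=m+p$.*

AXIOM B (*strong regularity*): *$M_{4\nu}<\infty$, and $g$ is not a trigonometric polynomial.*

Axiom A is the case $\rho=1$ of [3]. It covers numerical differentiation of integer or fractional order $m\ge1$.

Tikhonov regularization of order $p$, with parameter $\lambda$ and with the mean left unpenalized, has the filter

$$Z_q=\frac1{1+|b\omega_q|^{2\nu}},\qquad b=\lambda^{1/(2\nu)}.\tag{2.2}$$

We use the *bandwidth* $b$ in place of $\lambda$. The mean-square signal error at the sample points is

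$$S(b)=\sum_q|Z_q\hat y_{N,q}-\hat g_{N,q}|^2 .$$

As in [3, Theorem 3.1], if $b\to0$ and $Nb\to\infty$ then

$$ES(b)\sim M_{4\nu}b^{4\nu}+\frac{\kappa_\nu\sigma^2}{Nb},\qquad \kappa_\nu=\frac1\pi\int_0^\infty\frac{dt}{(1+t^{2\nu})^2},\tag{2.3}$$

and the minimizer of $ES$ is asymptotic to

$$b_0=\left[\frac{\kappa_\nu\sigma^2}{4\nu M_{4\nu}N}\right]^{1/(4\nu+1)}.\tag{2.4}$$

The bandwidth chosen by maximum likelihood has the smaller order $b_1=N^{-1/(2\nu+1)}$.

Define the inefficiency of a choice $\hat b$ by $I(\hat b)=S(\hat b)/\min_bES(b)$. Adapting the terms of [3], we call $\hat b$

(i) *$S$-optimal* if $I(\hat b)\to1$ in probability;

(ii) *weakly $S$-optimal* if $I(\hat b)$ is bounded in probability;

(iii) *$S$-suboptimal* if $I(\hat b)\to\infty$ in probability.

In the stochastic model behind maximum likelihood the data have spectral density $\sigma^2/w$, where

$$w(\zeta)=\frac{|Nb\zeta|^{2\nu}}{1+|Nb\zeta|^{2\nu}},\qquad|\zeta|\le\pi,$$

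so that $w(\zeta_q)=1-Z_q$. Let $a(\zeta)=\sum_{j\ge0}a_je^{-ij\zeta}$ be the outer (minimum-phase) function with $|a|^2=w$ and $a_0>0$. Put

$$a^{(h)}(\zeta)=\sum_{j=0}^ha_je^{-ij\zeta}.$$

A regression of $y_n$ on its past and on $h$ future values has a residual $\sum_{j\ge-h}H_jy_{n-j}$ with $H_0=1$. Let $H(\zeta)=\sum H_je^{-ij\zeta}$. The best residual is known [12].

**LEMMA 2.1** *The model variance, which is proportional to $\int|H|^2/w$, is least when $H$ is a multiple of $a\,\overline{a^{(h)}}$.*

Indeed, since $a$ is outer, $\phi=H/a$ also contains only the terms $e^{-ij\zeta}$ with $j\ge-h$. The constraint reads $\sum_{j=0}^ha_j\phi_{-j}=1$, and the Cauchy–Schwarz inequality gives the result.

We apply this filter to the periodically continued record, and normalize it so that each $y_n$ has weight one in its own residual. The mean square of the residuals is

$$V_h(b)=\frac{\sum_q|u_q|^2|\hat y_{N,q}|^2}{\big[\frac1N\sum_qu_q\big]^2},\qquad u_q=a(\zeta_q)\overline{a^{(h)}(\zeta_q)}.\tag{2.5}$$

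For $h=\infty$ we have $u_q=1-Z_q$, and (2.5) is exactly the cross-validation function. For $h=0$ it is $\sum_q(1-Z_q)|\hat y_{N,q}|^2$ divided by the square of a quadrature for $a_0$. By Szegő's formula $a_0^2$ is the geometric mean of $w$. Thus $V_0$ is the maximum likelihood function [3, (5.10)], except for the way in which that geometric mean is evaluated.

Let $h=h_N$ be a sequence of integers with $0\le h\le N$. We write $\hat b_h$ for any minimizer of $V_h$ over

$$N^{-1}\log^3N\le b\le1,\tag{2.6}$$

and measure the look-ahead as a fraction of the period by

$$d=(h+1)/N.$$

### 3. Optimality and look-ahead when $\nu$ is an integer

The natural unit of look-ahead turns out to be $b_0\log(1/b_0)$. We put

$$\beta=\sin\frac\pi{2\nu},\qquad\tau_N=\frac{\beta d}{b_0\log(1/b_0)}.\tag{3.1}$$

**THEOREM 3.1** *Let $\nu$ be an integer, and assume Axioms A and B.*

(i) *If $\tau_N$ is bounded, there is a constant $C$ such that, with probability tending to one,*

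$$C^{-1}\max\{b_1,\ d/\log N\}\le\hat b_h\le C\max\{b_1,\ d\}.\tag{3.2}$$

(ii) *$\hat b_h$ is weakly $S$-optimal if and only if $\liminf\tau_N>0$. If $\tau_N\to0$, then $\hat b_h/b_0\to0$ in probability and $\hat b_h$ is $S$-suboptimal.*

A look-ahead of up to $N^{2\nu/(2\nu+1)}$ samples therefore leaves the inefficiency at the order $N^{2\nu/((2\nu+1)(4\nu+1))}$ found for maximum likelihood in [3]. Beyond that point the bandwidth follows the look-ahead, to within a logarithm and whatever the data. It reaches the optimal order when $h$ is of order $N^{4\nu/(4\nu+1)}\log N$.

To describe this critical scale for $\nu\ge2$, define

$$D=1-\frac{M_{3\nu}^2}{M_{2\nu}M_{4\nu}}\quad(\nu\text{ even}),\qquad D=1-\frac{M_{3\nu+1}^2}{M_{2\nu+2}M_{4\nu}}\quad(\nu\text{ odd}).\tag{3.3}$$

By the Cauchy–Schwarz inequality and Axiom B, $0<D<1$. Let $s_1=D^{-1/(4\nu+1)}$, and let $s_2$ be the root greater than 1 of

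$$Ds^{4\nu}+4\nu/s=4\nu+1.\tag{3.4}$$

Then $1<s_1<s_2$.

**THEOREM 3.2** *Let $\nu$ be an integer, assume Axioms A and B, and let $\tau_N\to\tau\in(0,\infty]$. The following limits hold in probability.*

(i) *If $\nu=1$, then $\hat b_h/b_0\to\min(\tau,1)$.*

(ii) *If $\nu$ is even, then*

$$\frac{\hat b_h}{b_0}\to\begin{cases}\tau/(\nu-1),&\tau\le(\nu-1)s_1,\\ s_1,&(\nu-1)s_1\le\tau\le\nu s_1,\\ \tau/\nu,&\nu s_1\le\tau<\nu s_2,\\ 1,&\tau>\nu s_2.\end{cases}\tag{3.5}$$

(iii) *Let $\nu\ge3$ be odd, and put $\bar s=\tau/(\nu-1)$. Then $\hat b_h/b_0\to\bar s$ if $\bar s\le1$, and $\hat b_h/b_0\to1$ if $\bar s>s_2$. If $1<\bar s<s_2$, the distance from $\hat b_h/b_0$ to $\{1,\bar s\}$ tends to zero, and $\hat b_h/b_0\to\bar s$ along a subsequence of $N$.*

*Whenever $\hat b_h/b_0\to s$, we have $I(\hat b_h)\to(s^{4\nu}+4\nu/s)/(4\nu+1)$.*

The threshold for $S$-optimality is thus

$$h^*=\frac{\tau^*\,Nb_0\log N}{(4\nu+1)\sin(\pi/2\nu)},\qquad\tau^*=\begin{cases}1,&\nu=1,\\ \nu s_2,&\nu\text{ even},\\ (\nu-1)s_2,&\nu\ge3\text{ odd}.\end{cases}\tag{3.6}$$

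The method is $S$-optimal for $\tau>\tau^*$. It is not $S$-optimal for $0<\tau<\tau^*$, except at the isolated value $\tau=\nu-1$. For $\nu\ge2$ we make no claim at $\tau=\tau^*$.

For even $\nu$, as the look-ahead grows, the method first undersmooths, passes through the optimal bandwidth, oversmooths increasingly, and finally jumps back. Its inefficiency just before the jump is asymptotic to $1/D$ as $D\to0$. This is large when $g$ is close to a single harmonic.

The reason is as follows. Besides the usual term of size $b^{2\nu}g^{(2\nu)}$, the bias of the prediction contains a boundary term $b^\nu r_0(d/b)g^{(\nu)}$. Here $r_0$ is the step response of a Butterworth high-pass filter, and decays like $e^{-\beta d/b}$. For $\nu\ge2$ it also oscillates. By placing $d/b$ next to a zero of $r_0$ the minimizer gains one power of $b$, which accounts for the factor $\nu-1$.

For even $\nu$ the functions $g^{(\nu)}$ and $g^{(2\nu)}$ are not orthogonal. A small remaining value of $r_0$ can then cancel all but a fraction $D$ of the usual squared bias. The criterion sees too little bias, and oversmooths. For odd $\nu\ge3$ the cancellation comes from the next boundary term, in $g^{(\nu+1)}$, whose coefficient takes only discrete values at the zeros of $r_0$.

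### 4. Optimality and look-ahead when $\nu$ is not an integer

The step response now decays only algebraically. For $\delta>0$ define

$$\Phi_\delta(\omega)=(i\omega)^\nu-\frac1{\Gamma(-\nu)}\int_\delta^\infty t^{-\nu-1}e^{-i\omega t}\,dt,\qquad M(\delta)=\sum_{q\in\mathbf Z}|\omega_q|^{2\nu}|\Phi_\delta(\omega_q)|^2|\hat g_q|^2.\tag{4.1}$$

The function $\Phi_\delta$ is the symbol of a fractional derivative whose memory has been cut off at $\delta$. Since $|\Phi_\delta(\omega)|\sim|\omega|^\nu$ as $|\omega|\to\infty$, Axiom B gives $0<M(\delta)<\infty$.

**THEOREM 4.1** *Suppose that $\nu$ is not an integer, and assume Axioms A and B.*

(i) *If $d\to\delta>0$ then, in probability,*

$$\hat b_h/b_0\to\big[M_{4\nu}/M(\delta)\big]^{1/(4\nu+1)}.\tag{4.2}$$

*Hence $\hat b_h$ is weakly $S$-optimal, and it is $S$-optimal if and only if $M(\delta)=M_{4\nu}$.*

(ii) *If $d\to0$, and $d/b_0$ tends either to $0$ or to $\infty$, then $\hat b_h$ is $S$-suboptimal.*

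For example, a look-ahead of $N^{0.99}$ samples is $S$-optimal for $\nu=2$ and for $\nu=3$, but $S$-suboptimal for $\nu=5/2$. In a fractional problem one may avoid this by choosing $p$ so that $m+p$ is an integer.

Part (ii) omits the scale $d\asymp b_0$. There the outcome depends on the order to which the truncated filter can vanish at zero frequency, which we have not determined.

### Appendix: Proofs

We first replace the discrete filter by a continuous one, and then replace $V_h$ by a deterministic function. Throughout, $L=Nb$ and $x=d/b=(h+1)/L$. The positive constants $c$ and $C$ do not depend on $N$ or $b$.

The outer function in $\operatorname{Re}z>0$ with $|A(i\omega)|^2=|\omega|^{2\nu}/(1+|\omega|^{2\nu})$ and $A(+\infty)=1$ is

$$A(z)=\exp\left(-\frac1\pi\int_0^\infty\frac{z\log(1+\omega^{-2\nu})}{z^2+\omega^2}\,d\omega\right)=z^\nu\exp\left(-\frac1\pi\int_0^\infty\frac{z\log(1+\omega^{2\nu})}{z^2+\omega^2}\,d\omega\right).\tag{A1}$$

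**LEMMA A.1** *For $\operatorname{Re}z\ge0$,*

$$A(z)=z^\nu+O(|z|^{\nu+1}),\qquad A(z)=1-\int_0^\infty\psi(t)e^{-zt}\,dt,$$

*where $\psi$ is real, integrable and of bounded variation, and*

$$\psi(t)=-t^{-\nu-1}/\Gamma(-\nu)+O(t^{-\nu-2})\quad\text{as }t\to\infty.\tag{A2}$$

PROOF. Rotate the path in (A1) through $\pm\pi/(4\nu)$. This continues $A$ to a sector $\Sigma=\{|\arg z|\le\pi/2+\epsilon\}$, and on the appropriate path $|z^2+\omega^2|\ge c(|z|^2+|\omega|^2)$.

The second formula in (A1) gives $A(z)=z^\nu(1+O(|z|))$ for $|z|\le1$. In the first we use

$$\left|\frac z{z^2+\omega^2}-\frac1z\right|\le C|\omega|^{1/2}|z|^{-3/2}$$

to obtain $A(z)=1-\gamma/z+O(|z|^{-3/2})$ for $|z|\ge1$, with a constant $\gamma$. Hence, throughout $\Sigma$,

$$A-z^\nu=O(|z|^{\nu+1}),\qquad 1-A-\gamma/(z+1)=O(|z|^{-3/2}).$$

Invert the Laplace transform along the boundary of $\Sigma$, indented at radius $1/t$. A function which is $O(|z|^\mu)$ in $\Sigma$ then has inverse $O(t^{-\mu-1})$, and the derivative of the inverse is $O(t^{-\mu-2})$. The second estimate gives $\psi'(t)=O(t^{-1/2})$ near zero. The first, with Hankel's formula, gives (A2) and $\psi'(t)=O(t^{-\nu-2})$ at infinity. ∎

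For $0\le x\le\infty$ define

$$A_x(z)=1-\int_0^x\psi(t)e^{-zt}\,dt,\qquad U_x(\omega)=A(i\omega)\overline{A_x(i\omega)},\qquad v(x)=\frac1{2\pi}\int_{-\infty}^\infty|1-U_x(\omega)|^2\,d\omega.$$

By Lemma A.1 and integration by parts, the functions $U_x$ are equicontinuous and

$$|1-A_x(i\omega)|+|1-U_x(\omega)|\le C/(1+|\omega|).\tag{A3}$$

Also $U_x(0)=0$. So $v$ is continuous and positive on $[0,\infty]$, with $v(\infty)=\kappa_\nu$.

**LEMMA A.2** *Uniformly for $L\ge1$, $h\ge0$ and $|\zeta|\le\pi$,*

$$a(\zeta)=A(iL\zeta)+O(L^{-1}),\qquad a^{(h)}(\zeta)=A_x(iL\zeta)+O(L^{-1}\log(h+2)).$$

PROOF. Let $\ell(t)=\frac12\log(1+|Lt|^{-2\nu})$, so that $\int_{\mathbf R}\ell=O(L^{-1})$. Both $a(\zeta)$ and $A(iL\zeta)$ have modulus $e^{-\ell(\zeta)}$. Their arguments are the principal values

$$\frac1{2\pi}\int_{-\pi}^\pi\ell(t)\cot\frac{\zeta-t}2\,dt\qquad\text{and}\qquad\frac1\pi\int_{\mathbf R}\frac{\ell(t)}{\zeta-t}\,dt .$$

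By symmetry we may take $0<\zeta<\pi$. For $|t|\le\pi$,

$$\tfrac12\cot\tfrac12(\zeta-t)=(\zeta-t)^{-1}+(\zeta-t-2\pi)^{-1}+O(1).$$

The arguments therefore differ by

$$\frac1\pi\int_\pi^{\pi+1}\frac{\ell(t-2\pi)-\ell(t)}{\zeta-t}\,dt+O(L^{-1}).$$

Since $\ell$ is even, the numerator is $O(L^{-2\nu}(t-\pi))$. This proves the first estimate.

Now put $\tilde a_j=\delta_{j0}-L^{-1}\psi(j/L)$. Because $\psi$ has bounded variation,

$$\int_0^x\psi(t)e^{-iL\zeta t}\,dt=\frac{1-e^{-i\zeta}}{i\zeta}\cdot\frac1L\sum_{j=0}^h\psi(j/L)e^{-ij\zeta}+O(L^{-1}).$$

The left side is $O(1/(L|\zeta|))$ by (A3), and $i\zeta/(1-e^{-i\zeta})=1+O(|\zeta|)$. Hence

$$\sum_{j=0}^h\tilde a_je^{-ij\zeta}=A_x(iL\zeta)+O(L^{-1}),$$

uniformly in $h\le\infty$. Taking $h=\infty$ shows that the series with coefficients $a_j-\tilde a_j$ represents a function which is $O(L^{-1})$. The usual bound for Lebesgue constants shows that its $h$th partial sum is $O(L^{-1}\log(h+2))$. ∎

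Define

$$F(b)=J(b)+\frac{\sigma^2v(x)}{Nb},\qquad J(b)=\sum_{q\in\mathbf Z}|\hat g_q|^2|U_x(b\omega_q)|^2 .\tag{A4}$$

We call $b$ a *trial value* if it lies in the range (2.6) and $b\le(\log N)^{-3}$.

**LEMMA A.3** *There is a sequence $\epsilon_N\to0$ such that, with probability tending to one,*

$$F(\hat b_h)\le(1+\epsilon_N)F(b)\quad\text{for every trial value }b,\tag{A5}$$

*and $|S(b)/ES(b)-1|\le\epsilon_N$ throughout the range (2.6).*

PROOF. All estimates are uniform over (2.6). Put $\eta=L^{-1}\log N$ and $H_q=u_q/\bar u$, where $\bar u=N^{-1}\sum_qu_q$. Lemma A.2 gives $u_q=U_x(b\omega_q)+O(\eta)$, and then (A3) gives $\bar u=1+O(\eta)$. Since $|a(\zeta_q)|=|A(ib\omega_q)|\le|b\omega_q|^\nu$, we obtain

$$H_q=U_x(b\omega_q)+O(\eta),\qquad|H_q|=|U_x(b\omega_q)|+O(\eta|b\omega_q|^\nu).\tag{A6}$$

In particular the $H_q$ are bounded. Because $\sum_qH_q=N$,

$$F^*(b):=EV_h(b)-\sigma^2=\sum_q|H_q|^2|\hat g_{N,q}|^2+\frac{\sigma^2}N\sum_q|1-H_q|^2 .$$

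By Axiom B and the Cauchy–Schwarz inequality, the sequence $\hat g_{N,q}$, extended by zero, differs from $\hat g_q$ by $O(N^{-2\nu})$ in $\ell^2$. By (A6), the square root of the first sum is therefore $J^{1/2}+O(N^{-1}\log N)$.

The square root of the second sum differs from that of $\sum_q|1-U_x(b\omega_q)|^2$ by $O(N^{1/2}\eta)=o(b^{-1/2})$. By equicontinuity and (A3), this Riemann sum is $b^{-1}(v(x)+o(1))$ for $b\le1/\log N$, and is $O(\log N)$ otherwise. Thus

$$F^*=(1+o(1))F+O(N^{-1}\log N).$$

Next, $V_h-N^{-1}\sum_n\varepsilon_n^2-F^*$ equals

$$\sum_q(|H_q|^2-1)\Big(|\hat\varepsilon_{N,q}|^2-\frac{\sigma^2}N\Big)+2\operatorname{Re}\sum_q|H_q|^2\hat g_{N,q}\overline{\hat\varepsilon_{N,q}}.\tag{A7}$$

The second term is normal, with variance at most $CF^*/N$. In the first, $\big||H_q|^2-1\big|\le C|1-H_q|$. For independent standard normal $\xi_j$ and real $\theta_j$, Lemma 1 of [8] implies

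$$\Big|\sum\theta_j(\xi_j^2-1)\Big|\le C\big(\|\theta\|_2\,t^{1/2}+\|\theta\|_\infty t\big)$$

with probability at least $1-4e^{-t}$. Hence, for each fixed $b$, (A7) is

$$O\big((N^{-1}F^*\log N)^{1/2}+N^{-1}\log N\big)\tag{A8}$$

with probability at least $1-N^{-6}$.

The derivative of $\log|a|$ with respect to $\log b$ is $\nu(1-w)$. This is periodic, with Lipschitz constant $O(L)$, so its conjugate function is $O(L)$. Consequently $\partial H_q/\partial\log b=O(N^2)$. A grid of mesh $N^{-4}$ in $\log b$ now shows that (A8) holds throughout (2.6) with probability tending to one. On this event

$$V_h(b)-\frac1N\sum_n\varepsilon_n^2=(1+o(1))F(b)+O(N^{-1}\log^2N).$$

At a trial value $F(b)\ge cN^{-1}\log^3N$, and (A5) follows.

The difference $S-ES$ has the form (A7), with weights $Z_q^2$ and $-Z_q(1-Z_q)$. The same argument bounds it by (A8) with $ES$ in place of $F^*$. Since $N\,ES\ge cN^{1/(4\nu+1)}$, the last assertion follows. ∎

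We may now treat $\hat b=\hat b_h$ as an arbitrary deterministic sequence satisfying (A5). The statements about $I(\hat b)$ follow from those about $\hat b/b_0$. This is because of Lemma A.3, (2.3), and the estimate $ES(b)\asymp b^{4\nu}+1/(Nb)$ on (2.6).

For every $\nu$ we have $J(b)\le Cb^{2\nu}$, so that

$$F(b_1)\le Cb_1^{2\nu}=C/(Nb_1).\tag{A9}$$

If $x$ is sufficiently small then $|A_x(i\omega)|\ge\frac12$, and $J(b)\ge cb^{2\nu}$. Always $F(b)\ge c/(Nb)$. Comparison with the trial value $b_1$ therefore gives

$$cb_1\le\hat b\le C\max\{b_1,d\}.\tag{A10}$$

When $\nu$ is an integer, $A(z)=z^\nu/B(z)$, where

$$B(z)=\prod_{j=1}^\nu(z-z_j),\qquad z_j=i\,e^{i\pi(2j-1)/(2\nu)},\qquad|B(i\omega)|^2=1+\omega^{2\nu}.$$

Then $\psi$ is a combination of the functions $e^{z_jt}$, and

$$A_x(z)=\frac{z^\nu+e^{-zx}P_x(z)}{B(z)},\qquad P_x(z)=\sum_{j=0}^{\nu-1}r_j(x)z^j,$$

with real coefficients $r_j$. Put

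$$Q(z)=b^{-\nu}P_x(bz),\qquad Q_j=r_j(x)b^{j-\nu},\qquad\|Q\|=\max_j|Q_j|.$$

Substitution in (A4) gives the exact formula

$$J(b)=b^{4\nu}\sum_q\frac{\omega_q^{2\nu}|\hat g_q|^2\,\big|(i\omega_q)^\nu e^{i\omega_qd}+Q(i\omega_q)\big|^2}{(1+(b\omega_q)^{2\nu})^2}.\tag{A11}$$

**LEMMA A.4** *Let $\nu$ be an integer. Uniformly for $0<b\le1$ and $d>0$,*

$$J(b)\asymp b^{4\nu}(1+\|Q\|^2),\qquad cb^{-1}e^{-\beta x}\le\|Q\|\le Cb^{-\nu}e^{-\beta x}.\tag{A12}$$

*Also $r_j(x)=O(e^{-\beta x})$ for each $j$. If $\nu\ge2$ then, as $x\to\infty$,*

$$r_j(x)=e^{-\beta x}\Big[R_j\cos\Big(x\cos\frac\pi{2\nu}+\vartheta_j\Big)+o(1)\Big],\qquad j=0,1,\tag{A13}$$

*where $R_0,R_1>0$ and $\vartheta_1-\vartheta_0$ is not a multiple of $\pi$.*

PROOF. The upper bound for $J$ follows from (A11) and Axiom B. For the lower bound, choose $\nu+1$ positive integers $q$ with $\hat g_q\ne0$. Their terms in (A11) contribute at least

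$$cb^{4\nu}\sum\big(\omega_q^\nu-|Q(i\omega_q)|\big)^2 .$$

This sum is continuous in $Q$, and is at least $c\|Q\|^2$ for large $\|Q\|$. It never vanishes, because $\omega^{2\nu}-|Q(i\omega)|^2$ is a polynomial of exact degree $\nu$ in $\omega^2$. So it is at least $c(1+\|Q\|^2)$.

Since $A_x$ is entire, $P_x(z_j)=-z_j^\nu e^{z_jx}$. Lagrange's formula gives

$$P_x(z)=-\sum_j\frac{z_j^\nu e^{z_jx}}{B'(z_j)}\cdot\frac{B(z)}{z-z_j}.$$

The largest real part among the $z_j$ is $-\beta$. It is attained only by $z_1=-\beta+i\cos(\pi/2\nu)$ and its conjugate. Hence $\max_j|r_j(x)|\asymp e^{-\beta x}$, which gives the bounds for $\|Q\|$.

Finally,

$$\frac{B(z)}{z-z_1}=-\frac1{z_1}\Big[1+\big(B'(0)+z_1^{-1}\big)z+\cdots\Big].$$

For $\nu\ge2$ the number $B'(0)+z_1^{-1}$ is not real, and (A13) follows. ∎

**PROOF OF THEOREM 3.1.** In view of (A10), part (i) requires only the bound $\hat b\ge cd/\log N$ when $d\ge b_1$. Take the trial value $b=\beta d/(\nu\log N)$, which is $O(b_0)$. Then $e^{-\beta x}=N^{-\nu}\le b^\nu$, so $\|Q\|\le C$ and $F(b)\le C/(Nb)$. Since $F(\hat b)\ge c/(N\hat b)$, the bound follows from (A5).

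For part (ii), note that when $b=sb_0$,

$$e^{-\beta x}=b_0^{\tau_N/s}.\tag{A14}$$

Suppose that $\liminf\tau_N>0$. For a small fixed $s$ we have $\tau_N/s\ge2\nu$ eventually, and (A12) gives $F(sb_0)\le Cb_0^{4\nu}$. On the other hand,

$$F(\hat b)\ge c\hat b^{4\nu}(1+\|Q\|^2)+c/(N\hat b).$$

Therefore $\hat b\asymp b_0$, and $\|Q\|$ is bounded at $\hat b$.

Suppose instead that $\tau_N\to0$, and fix $\epsilon>0$. For $b\ge\epsilon b_0$, (A12) and (A14) give

$$F(b)\ge cb^{4\nu-2}e^{-2\beta x}\ge b_0^{4\nu-2+o(1)}.$$

But $b_0^2=o(b_1)$, so (A9) gives $F(b_1)=o(b_0^{4\nu-1})$. Hence $\hat b<\epsilon b_0$ eventually. If merely $\liminf\tau_N=0$, apply this along a subsequence. ∎

**PROOF OF THEOREM 3.2.** Put

$$G=\frac F{M_{4\nu}b_0^{4\nu}},\qquad\phi_\theta(s)=\theta s^{4\nu}+\frac{4\nu}s .$$

By the preceding proof, every subsequence has a further subsequence along which $\hat b/b_0\to s'\in(0,\infty)$ and $Q\to Q'$. We must identify $s'$.

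Consider any sequence of bandwidths with $b/b_0\to s'$ and $Q\to Q'$. Then $x\to\infty$ and $v(x)\to\kappa_\nu$. If $\tau=\infty$, then $Q'=0$ by (A12) and (A14). If $\tau<\infty$, then $d\to0$. In both cases (A11), (2.4) and dominated convergence give

$$G\to\phi_{\theta(Q')}(s'),\qquad\theta(Q')=\frac1{M_{4\nu}}\sum_q\omega_q^{2\nu}|\hat g_q|^2\,|(i\omega_q)^\nu+Q'(i\omega_q)|^2.\tag{A15}$$

If $\tau=\infty$, comparison with the trial value $b_0$ gives $\phi_1(s')\le\phi_1(1)$, so $s'=1$. From now on let $\tau<\infty$. By (A14),

$$e^{-\beta x}=b^{\tau/s'+o(1)}.\tag{A16}$$

*The case $\nu=1$.* Here $Q=e^{-x}/b$ is a real constant. Its boundedness forces $s'\le\tau$, and $\theta(Q')\ge1$. For each fixed $s<\tau$ the trial value $sb_0$ gives $G\to\phi_1(s)$. Thus $\phi_1(s')\le\inf_{s<\tau}\phi_1(s)$, and $s'=\min(\tau,1)$.

*Restrictions on the limit when $\nu\ge2$.* Write $\bar s=\tau/(\nu-1)$. By (A13), $|r_0|+|r_1|\asymp e^{-\beta x}$. Since $Q_0$ and $Q_1$ are bounded, it follows that $e^{-\beta x}=O(b^{\nu-1})$. Together with (A16) this gives

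$$s'\le\bar s,\qquad Q'_j=0\ \ (j\ge2),\qquad Q_1'=0\ \text{ if }s'<\bar s,\qquad Q_0'=0\ \text{ if }s'<\tau/\nu.\tag{A17}$$

*Trial values when $\nu\ge2$.* Fix $s<\bar s$. Let $x$ run over an interval of fixed length, centred at $d/(sb_0)$ and containing a full period of the cosine in (A13). On this interval $b=d/x\sim sb_0$, and $Q_j\to0$ for $j\ge1$. The function $r_0$ takes values of both signs of order $e^{-\beta x}$. By continuity we can therefore arrange that $Q_0=0$. If $s>\tau/\nu$, then $b^{-\nu}e^{-\beta x}\to\infty$, and we can give $Q_0$ any prescribed real value.

*Even $\nu$.* Now $(i\omega)^\nu$ is real, so $Q_1'$ can only increase $\theta$. Minimizing the remaining quadratic in $Q_0'$ gives $\theta\ge D$, with equality for a suitable $Q_0'$ and $Q_1'=0$. Define

$$\phi(s)=\phi_1(s)\quad(0<s<\tau/\nu),\qquad\phi(s)=\phi_D(s)\quad(\tau/\nu\le s\le\bar s).$$

By (A15) and (A17), $\lim G(\hat b)\ge\phi(s')$. By (A5) and the trial values, $\lim G(\hat b)\le\inf\phi$. So $s'$ minimizes $\phi$.

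The function $\phi_D$ is strictly convex, lies below $\phi_1$, and is least at $s_1$. If $\tau/\nu\le s_1$, the minimizer of $\phi$ is therefore $\min(\bar s,s_1)$. If $\tau/\nu>s_1$, we must compare $\phi_D(\tau/\nu)$ with $\phi_1(1)=4\nu+1$. The former is the smaller if $\tau/\nu<s_2$, and the larger if $\tau/\nu>s_2$. This proves (3.5).

*Odd $\nu\ge3$.* Now $(i\omega)^\nu$ is imaginary, so $Q_0'$ can only increase $\theta$. We have $\theta\ge1$ if $Q_1'=0$. In general $\theta\ge D$, with equality when $Q_0'=0$ and $Q_1'$ has a certain value $Q_1^*\ne0$. Thus there are two possibilities:

$$s'<\bar s\ \text{ and }\ \lim G(\hat b)\ge\phi_1(s'),\qquad\text{or}\qquad s'=\bar s\ \text{ and }\ \lim G(\hat b)\ge\phi_D(\bar s).$$

The trial values give $\lim G(\hat b)\le\inf_{s<\bar s}\phi_1(s)$. It follows that $s'=\bar s$ if $\bar s\le1$, that $s'\in\{1,\bar s\}$ if $\bar s>1$, and that $s'=1$ if $\bar s>s_2$.

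Finally let $1<\bar s<s_2$, so that $\phi_D(\bar s)<4\nu+1$. By (A13) there are zeros $x_l\to\infty$ of $r_0$ at which $r_1$ has the sign of $Q_1^*$ and $|r_1(x_l)|\asymp e^{-\beta x_l}$. The ratio of the values of $b_0$ at successive even $N$ tends to 1. We can therefore choose $N_l\to\infty$ such that, at $N=N_l$,

$$r_1(x_l)\,(\bar sb_0)^{1-\nu}\to Q_1^* .$$

Then $\beta x_l\sim(\nu-1)\log(1/b_0)$. By (3.1), the trial value $b=d/x_l$ is asymptotic to $\bar sb_0$. At this value $Q_0=0$, $Q_1\to Q_1^*$, and $Q_j\to0$ for $j\ge2$. Hence $G\to\phi_D(\bar s)<\phi_1(1)$, which excludes $s'=1$ along $N_l$. ∎

**PROOF OF THEOREM 4.1.** We have $A_x(z)=A(z)+\int_x^\infty\psi(t)e^{-zt}\,dt$. For $x\ge1$, Lemma A.1 gives

$$|A_x(ib\omega)|\le Cb^\nu(|\omega|^\nu+d^{-\nu}),\tag{A18}$$

$$b^{-\nu}A_x(ib\omega)=\Phi_d(\omega)+O(b|\omega|^{\nu+1})+O(d^{-\nu}x^{-1}).\tag{A19}$$

(i) Let $d\to\delta>0$. If $b$ is bounded away from zero, then so is $J(b)$. Indeed, by (A3), $|U_x(b\omega_q)|\ge\frac12$ for all large $q$, and some such $q$ has $\hat g_q\ne0$. So (A5) and (A9) force $\hat b\to0$.

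For any sequence $b\to0$, dominated convergence in (A4), using (A18) and (A19), gives

$$F(b)\sim M(\delta)b^{4\nu}+\frac{\kappa_\nu\sigma^2}{Nb}.$$

Comparing $\hat b$ with the minimizer of the right side, and using (2.4), we obtain (4.2).

(ii) If $d/b_0\to0$, then $\hat b/b_0\to0$ by (A10).

Suppose that $d\to0$ and $d/b_0\to\infty$. For fixed $\omega$,

$$d^\nu\Phi_d(\omega)\to1/\Gamma(1-\nu)\ne0 .$$

Apply (A19) to a single $q\ne0$ with $\hat g_q\ne0$. For any fixed $\epsilon>0$ we find that, eventually,

$$F(b)\ge cb_0^{4\nu}d^{-2\nu}\qquad\text{for }\epsilon\le b/b_0\le1/\epsilon .$$

At the trial value $b=b_0d^{1/2}$, however, (A18) gives

$$F(b)\le Cb^{4\nu}d^{-2\nu}+\frac C{Nb}\le C'b_0^{4\nu}d^{-1/2},$$

which is of smaller order. So $\hat b/b_0$ eventually leaves every compact subset of $(0,\infty)$, and $I(\hat b)\to\infty$. ∎
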